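# A short proof of the accuracy estimate for fast approximate truncated SVD

Claude

*Autonomous unpublished manuscript*

**Summary**

Shishkin, Shalaginov, and Bopardikar proposed a deterministic divide-and-conquer method for rank-$r$ truncated singular value decomposition (SVD). Their main theorem states that, for a real matrix of rank at least $r$ and in exact arithmetic, the factorization is well defined and its Frobenius error is at most a sum of singular value tails. This note derives both facts from one elementary inequality, using nothing beyond the spectral theorem. The estimate obtained is stronger, because the tails are added in squares. For the recommended parameters, the same inequality shows that the error is at most $\sqrt7$ times the optimal one. One side clause of the original theorem, that the left and right factors coincide for symmetric input, is false. We give counterexamples and a corrected statement.

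**KEYWORDS**

error estimate, hierarchical truncation, low-rank approximation, singular value decomposition

## 1 | INTRODUCTION

A wide matrix can be factorized by truncating the SVDs of its column blocks, merging the results in pairs, and truncating again. Shishkin et al. [1] let the truncation rank $r_j$ grow with the level $j$ of this process. Their main theorem [1, Theorem 2] shows that the output has full rank $r$ and bounds its error by the singular values of the input.

Their proof rests on three lemmas. The first is a simultaneous induction on five identities for the bases accumulated at the nodes of the tree. The second estimates the loss at one level. It compares the singular values of each reduced block with those of the corresponding original block, and then applies the Eckart–Young theorem. The third excludes a loss of rank by a separate distance computation for Gram matrices and a case analysis.

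We know of no other proof of that theorem. The closest analyses prove different statements. Iwen and Ong [2, Theorem 3] treat a constant truncation rank and obtain, through Weyl's inequalities, a factor exponential in the depth. Himpe et al. [3] allow arbitrary trees and bound the error by prescribed local tolerances.

The proof given here never compares a reduced block with an original one. It measures everything with a projector acting from the left, which is unaffected by the rotations that the method applies from the right. One inequality (Lemma 1) says that the discarded columns have no more weight inside a subspace of dimension at most $r_j$ than the retained columns have outside it. One choice of the subspace gives the rank, and another gives the error. The node-by-node bases, the comparison of singular values, the Eckart–Young theorem, and the separate rank lemma are all unnecessary.

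The ingredients have well-known relatives. Adding truncation errors in squares is standard for hierarchical decompositions [3–5]. Testing the lost part of a Gram matrix against the leading singular vectors of the input is the approach of Ghashami et al. [6]. For one block and $k=r_j$, Lemma 1 is a rearrangement of Ky Fan's maximum principle [7], and our proof adapts the usual argument for that principle. The oversampling ratio $k/r_j$ appears in the work of Cohen et al. [8, Lemma 5 and Theorem 7], and oversampling is used for distributed principal component analysis in [9, 10]. The feature of Lemma 1 that matters here is that its right-hand side contains only the retained columns. This is why it controls the rank as well as the error.

Throughout, bold type marks matrices and vectors, and $|\cdot|$ is the Euclidean length. All projectors are orthogonal projectors in $\mathbb R^n$, and $\boldsymbol\Pi^\perp=\mathbf I-\boldsymbol\Pi$. Arithmetic is exact, and ties between eigenvalues may be broken arbitrarily.

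Section 2 recalls the method. Section 3 states and proves the estimates. Section 4 treats the clause on symmetric matrices and the sharpness of the bound, and Section 5 concludes.

## 2 | METHOD DESCRIPTION

The input consists of a matrix $\mathbf X\in\mathbb R^{n\times N}$, a target rank $r$, a block size $q$, and integer truncation ranks $r_0,\dots,r_K$ such that

$$
1\le r\le \operatorname{rank}\mathbf X\le n\le N=2^Kq,\qquad r\le r_j\le n,\qquad r_K=r. \tag{1}
$$

The parameters recommended in [1, Equations (8) and (17)] are

$$
\begin{gathered}
q=c_qr,\qquad c=c_0r^{1-\alpha},\qquad \alpha=\frac1{2+\rho}\Big(1-\frac{1-\rho}{3}\,\frac rn\Big),\\
r_j=\min\big(n,\max(r,\lfloor c(2^jq)^\alpha\rfloor)\big),\qquad j<K,
\end{gathered} \tag{2}
$$

where $c_0,c_q\ge1$ and $\rho\in(0,1)$ depends on the matrix multiplication routine. With $\gamma=c_0c_q^\alpha$, this gives

$$
r_j=\min\big(n,\lfloor\gamma\,2^{\alpha j}r\rfloor\big)\quad (j<K),\qquad \gamma\ge1,\qquad \tfrac13\le\alpha<\tfrac12. \tag{3}
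$$

Steps I and II are performed for $j=0,\dots,K$, followed by Step III.

**I.** Form the blocks $\mathbf A_{i,j}$, $i=1,\dots,2^{K-j}$. For $j=0$, they are the consecutive groups of $q$ columns of $\mathbf X$. For $j>0$,

$$
\mathbf A_{i,j}=[\,\mathbf B_{2i-1,j-1}\ \ \mathbf B_{2i,j-1}\,].
$$

**II.** Order an orthonormal eigenbasis of $\mathbf A_{i,j}^T\mathbf A_{i,j}$ by nonincreasing eigenvalue. Let $\mathbf U_{i,j}$ contain the first $r_j$ eigenvectors, or all of them if there are fewer. Put

$$
\mathbf B_{i,j}=\mathbf A_{i,j}\mathbf U_{i,j},\qquad \mathbf D_{i,j}=\mathbf B_{i,j}^T\mathbf B_{i,j}.
$$

Thus, $\mathbf D_{i,j}$ is the diagonal matrix of the retained eigenvalues.

**III.** With $\mathbf G_j=\operatorname{diag}(\mathbf U_{1,j},\dots,\mathbf U_{2^{K-j},j})$, return

$$
\mathbf V=\mathbf G_0\mathbf G_1\cdots\mathbf G_K,\qquad \mathbf Q=\mathbf D_{1,K}^{1/2},\qquad \mathbf U=\mathbf B_{1,K}\mathbf Q^{-1}. \tag{4}
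$$

*Remark 1.* This is the method of [1], where $\mathbf B_{i,j}$ is called $\widetilde{\mathbf X}_{i,j}$. The matrix $\mathbf P_{i,j}$ diagonalized there is $\mathbf A_{i,j}^T\mathbf A_{i,j}$ written in $2\times2$ block form, with diagonal blocks $\mathbf D_{2i-1,j-1}$ and $\mathbf D_{2i,j-1}$.

## 3 | ACCURACY

**Definition 1.** Let $\sigma_1\ge\dots\ge\sigma_n\ge0$ be the singular values of $\mathbf X$. For $0\le k\le n$, let $\boldsymbol\Pi_k$ be the projector onto the span of the first $k$ left singular vectors of $\mathbf X$, and put

$$
\tau_{k+1}=\|\boldsymbol\Pi_k^\perp\mathbf X\|_F=\Big(\sum_{t>k}\sigma_t^2\Big)^{1/2}.
$$

In particular, $\tau_{n+1}=0$.

**Theorem 1.** *Assume (1). Then $\mathbf Q$ is an $r\times r$ positive definite diagonal matrix,*

$$
\mathbf V^T\mathbf X^T\mathbf X\mathbf V=\mathbf Q^2,\qquad \mathbf U=\mathbf X\mathbf V\mathbf Q^{-1},\qquad \mathbf V^T\mathbf V=\mathbf U^T\mathbf U=\mathbf I, \tag{5}
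$$

*and*

$$
\|\mathbf X-\mathbf U\mathbf Q\mathbf V^T\|_F^2=\|\mathbf X-\mathbf X\mathbf V\mathbf V^T\|_F^2\le\sum_{j=0}^K\tau_{r_j+1}^2. \tag{6}
$$

To recover the original estimate, assume (2) and let

$$
J=\big\lceil\alpha^{-1}(\log_2n-\log_2r-\log_2c_0-\alpha\log_2c_q)\big\rceil .
$$

If $J\le j<K$, then $\gamma2^{\alpha j}r\ge n$, so $r_j=n$ and the corresponding term of (6) vanishes. A sum of squares of nonnegative numbers is at most the square of their sum, which gives the following result.

**Corollary 1.** *Assume (1) and (2). Then*

$$
\|\mathbf X-\mathbf U\mathbf Q\mathbf V^T\|_F\le\tau_{r+1}+\sum_{0\le j<\min(J,K)}\tau_{r_j+1}. \tag{7}
$$

The sum in [1] runs over all $0\le j<J$, which can only enlarge it. Theorem 1 and Corollary 1 therefore contain every assertion of [1, Theorem 2], except the false clause discussed in Section 4.

The next estimate is not needed for the original theorem, but it follows from the same lemma.

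**Theorem 2.** *Assume (1). Then*

$$
\|\mathbf X-\mathbf U\mathbf Q\mathbf V^T\|_F^2\le\Big(1+\sum_{j<K,\ r_j<n}\frac r{r_j}\Big)\tau_{r+1}^2. \tag{8}
$$

*If (2) also holds, then*

$$
\|\mathbf X-\mathbf U\mathbf Q\mathbf V^T\|_F\le\sqrt{1+6/\lfloor\gamma\rfloor}\;\tau_{r+1}\le\sqrt7\,\tau_{r+1}. \tag{9}
$$

For the proofs, we keep track of what Step II discards. Let $\mathbf U'_{i,j}$ contain the unused eigenvectors, if any, and put $\mathbf F_{i,j}=\mathbf A_{i,j}\mathbf U'_{i,j}$. Collect the retained and the discarded columns of level $j$ in

$$
\mathbf Y_j=[\,\mathbf B_{1,j}\ \cdots\ \mathbf B_{2^{K-j},j}\,],\qquad
\mathbf E_j=[\,\mathbf F_{1,j}\ \cdots\ \mathbf F_{2^{K-j},j}\,],
$$

and set $\mathbf Y_{-1}=\mathbf X$. The blocks $\mathbf A_{i,j}$, placed side by side, form $\mathbf Y_{j-1}$, and each $[\,\mathbf U_{i,j}\ \mathbf U'_{i,j}\,]$ is a square orthogonal matrix. Hence,

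$$
\mathbf Y_j=\mathbf Y_{j-1}\mathbf G_j,\qquad \mathbf Y_{j-1}\mathbf Y_{j-1}^T=\mathbf Y_j\mathbf Y_j^T+\mathbf E_j\mathbf E_j^T. \tag{10}
$$

Sum the second identity over the levels $0,\dots,j$, multiply by any projector $\mathbf P$, and take the trace. This gives

$$
\|\mathbf P\mathbf X\|_F^2=\|\mathbf P\mathbf Y_j\|_F^2+\sum_{l=0}^j\|\mathbf P\mathbf E_l\|_F^2. \tag{11}
$$

**Lemma 1.** *For every level $j$ and every projector $\boldsymbol\Pi$ of rank $k\le r_j$,*

$$
\|\boldsymbol\Pi\mathbf E_j\|_F^2\le\frac k{r_j}\,\|\boldsymbol\Pi^\perp\mathbf Y_j\|_F^2 .
$$

*Proof.* Both sides are sums over the blocks, so it suffices to treat one pair $\mathbf B=\mathbf B_{i,j}$, $\mathbf F=\mathbf F_{i,j}$. We may assume that $\mathbf F$ has a nonzero column. Put $s=r_j$.

By Step II, the nonzero columns of $[\,\mathbf B\ \mathbf F\,]$ have the form $\sqrt{\lambda_t}\,\mathbf u_t$, with orthonormal $\mathbf u_t$ and $\lambda_1\ge\lambda_2\ge\cdots>0$. The first $s$ of them form $\mathbf B$. The numbers $p_t=|\boldsymbol\Pi\mathbf u_t|^2$ lie in $[0,1]$, and their sum is at most $\operatorname{Tr}\boldsymbol\Pi=k$. Since $k\le s$,

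$$
\sum_{t>s}p_t\le k-\sum_{t\le s}p_t\le\frac ks\sum_{t\le s}(1-p_t).
$$

Consequently,

$$
\|\boldsymbol\Pi\mathbf F\|_F^2=\sum_{t>s}\lambda_tp_t\le\lambda_s\sum_{t>s}p_t\le\frac ks\sum_{t\le s}\lambda_t(1-p_t)=\frac ks\,\|\boldsymbol\Pi^\perp\mathbf B\|_F^2. \qquad\square
$$

*Proof of Theorem 1.* Suppose that $\operatorname{rank}\mathbf Y_j<r$ at some level, and take the first such $j$. Then $\operatorname{rank}\mathbf Y_{j-1}\ge r$, so by (10) the matrix $\mathbf E_j$ has a nonzero column $\mathbf f$. Let $\boldsymbol\Pi$ project onto the span of $\mathbf f$ and the columns of $\mathbf Y_j$. Its rank is at most $r\le r_j$, and Lemma 1 gives the contradiction

$$
0<|\mathbf f|^2\le\|\boldsymbol\Pi\mathbf E_j\|_F^2\le\|\boldsymbol\Pi^\perp\mathbf Y_j\|_F^2=0.
$$

Thus $\mathbf Y_K=\mathbf B_{1,K}$, which has at most $r$ columns, has rank $r$. The diagonal matrix $\mathbf Q^2=\mathbf Y_K^T\mathbf Y_K$ is therefore $r\times r$ and positive definite.

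Every $\mathbf G_j$ has orthonormal columns, so $\mathbf V^T\mathbf V=\mathbf I$. By (10), $\mathbf Y_K=\mathbf X\mathbf V$. Together with (4), these facts give (5) and $\mathbf U\mathbf Q\mathbf V^T=\mathbf X\mathbf V\mathbf V^T$. The Pythagorean theorem and (11) with $\mathbf P=\mathbf I$ now yield

$$
\|\mathbf X-\mathbf X\mathbf V\mathbf V^T\|_F^2=\|\mathbf X\|_F^2-\|\mathbf Y_K\|_F^2=\sum_{j=0}^K\|\mathbf E_j\|_F^2. \tag{12}
$$

Finally, apply Lemma 1 with $\boldsymbol\Pi=\boldsymbol\Pi_{r_j}$, and then (11) with $\mathbf P=\boldsymbol\Pi^\perp$:

$$
\begin{aligned}
\|\mathbf E_j\|_F^2&=\|\boldsymbol\Pi\mathbf E_j\|_F^2+\|\boldsymbol\Pi^\perp\mathbf E_j\|_F^2\\
&\le\|\boldsymbol\Pi^\perp\mathbf Y_j\|_F^2+\|\boldsymbol\Pi^\perp\mathbf E_j\|_F^2\le\|\boldsymbol\Pi^\perp\mathbf X\|_F^2=\tau_{r_j+1}^2.
\end{aligned} \tag{13}
$$

Substituting (13) into (12) proves (6). $\square$

*Proof of Theorem 2.* Use the same projector $\boldsymbol\Pi=\boldsymbol\Pi_r$ at every level. By Lemma 1 at level $K$ and by (11),

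$$
\sum_{j=0}^K\|\mathbf E_j\|_F^2\le\sum_{j=0}^K\|\boldsymbol\Pi^\perp\mathbf E_j\|_F^2+\|\boldsymbol\Pi^\perp\mathbf Y_K\|_F^2+\sum_{j<K}\|\boldsymbol\Pi\mathbf E_j\|_F^2
=\tau_{r+1}^2+\sum_{j<K}\|\boldsymbol\Pi\mathbf E_j\|_F^2 .
$$

Each remaining term is at most $(r/r_j)\tau_{r+1}^2$, again by Lemma 1 and (11). It vanishes when $r_j=n$, by (13). With (12), this proves (8).

Under (2), formula (3) gives $r_j\ge\lfloor\gamma\rfloor\,2^{\lfloor j/3\rfloor}r$ whenever $j<K$ and $r_j<n$. Since $\sum_{j\ge0}2^{-\lfloor j/3\rfloor}=6$, we obtain (9). $\square$

## 4 | EXAMPLES

Statement (45) in [1, Theorem 2] asserts that $\mathbf X=\mathbf X^T$ implies $\mathbf U=\mathbf V$. The first two examples refute it, and the third concerns the sharpness of (6). We write $\mathbf x_t$ for the columns of $\mathbf X$ and $\mathbf e_t$ for the coordinate vectors.

**(A) A negative definite matrix.** Let $\mathbf X=-\mathbf I$. For any admissible parameters, (5) gives $\mathbf Q=\mathbf I$ and $\mathbf U=-\mathbf V$.

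**(B) A positive definite matrix.** The failure is not only a matter of signs. Take $r=c_0=c_q=1$ in (2), and

$$
\mathbf X=\begin{bmatrix}2&0&1&0\\0&1&0&0\\1&0&1&0\\0&0&0&2\end{bmatrix}.
$$

Then $q=1$, $K=2$, and $r_0=r_1=r_2=1$. The squared column lengths are $5,1,2,4$, and each of the pairs $(\mathbf x_1,\mathbf x_2)$, $(\mathbf x_3,\mathbf x_4)$, $(\mathbf x_1,\mathbf x_4)$ is orthogonal. Up to signs, level 1 retains $\mathbf x_1$ and $\mathbf x_4$, and level 2 retains $\mathbf x_1$. Hence $\mathbf V=\pm\mathbf e_1$, whereas $\mathbf U=\pm(2,0,1,0)^T/\sqrt5$.

**(C) Constant truncation rank.** Let $n=q=2$, $K\ge1$, $r_j\equiv r=1$, and $(K+1)^{-1/2}<\theta<1$. Put $\mathbf x_1=\mathbf e_2$ and $\mathbf x_{2^j+1}=\theta\mathbf e_1$ for $j=0,\dots,K$, with all other columns zero. Then $\mathbf X\mathbf X^T=\operatorname{diag}((K+1)\theta^2,1)$, so $\tau_2=1$.

At every level, the first block retains $\pm\mathbf e_2$ and discards $\pm\theta\mathbf e_1$, and the other blocks lose nothing. The squared error is $(K+1)\theta^2$, which tends to the bound $K+1$ in (6) and (8) as $\theta\to1$. Thus, no factor independent of the depth is possible for constant ranks. This example also refutes the bound $(n-r)\tau_{r+1}$ stated for that case in [1, Theorem 3].

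The argument for (45) in [1] uses the equality $(\mathbf V^T\mathbf X\mathbf V)^2=\mathbf V^T\mathbf X^2\mathbf V$, which requires the range of $\mathbf V$ to be invariant under $\mathbf X$. It then takes a square root, which requires semidefiniteness. These are exactly the missing conditions.

**Proposition 1.** *Assume (1) and $\mathbf X=\mathbf X^T$. Then $\mathbf U=\mathbf V$ if and only if the range of $\mathbf V$ is invariant under $\mathbf X$ and $\mathbf S=\mathbf V^T\mathbf X\mathbf V$ is positive semidefinite. Both conditions hold if $\mathbf X$ is positive semidefinite and $r=\operatorname{rank}\mathbf X$.*

*Proof.* By (5), $\mathbf U=\mathbf V$ means $\mathbf X\mathbf V=\mathbf V\mathbf Q$, which implies both conditions. Conversely, invariance gives $\mathbf X\mathbf V=\mathbf V\mathbf S$, so $\mathbf S^2=\mathbf Q^2$ by (5). The positive semidefinite square root is unique, so $\mathbf S=\mathbf Q$ and $\mathbf U=\mathbf V$.

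If $r=\operatorname{rank}\mathbf X$, then (6) gives $\mathbf X=\mathbf X\mathbf V\mathbf V^T$. Transposition gives $\mathbf X=\mathbf V\mathbf V^T\mathbf X$, which implies invariance. If $\mathbf X$ is positive semidefinite, so is $\mathbf S$. $\square$

## 5 | CONCLUSION

**Proof:** All valid assertions of [1, Theorem 2] follow from the identities (10) and two applications of Lemma 1. The remaining assertion is false, and Proposition 1 replaces it.

**Accuracy:** For the recommended parameters, $\sqrt7$ replaces the factor $3(\log_2n-\log_2r+1)$ of [1, Corollary 2]. The spectral norm bounds in [1, Corollaries 1 and 2] follow from (7) and (9), because $\|\cdot\|_2\le\|\cdot\|_F$ and $\tau_{k+1}\le\sqrt{n-k}\,\sigma_{k+1}$.

**Other merging schemes:** The proofs of Theorem 1 and of (8) use only that each level cuts $\mathbf Y_{j-1}$ into column blocks and that the last level has a single block. They apply unchanged to blocks of unequal size and to merges of more than two blocks.
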